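# Certifiable Neural Operators for Reach–Avoid Differential Games: The Exact Number of Smooth Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned value function certifies a reach-avoid task if its Hamilton–Jacobi–Isaacs (HJI) residual and terminal error have the safe sign everywhere. Universal approximation of the value function does not show that a network can pass this test, and a smooth network generally cannot do so accurately. In this paper, we determine how much nonsmoothness is required. We consider networks whose output is the minimum of $k$ smooth heads. For input-affine games with $n$ states, $m_d$ disturbance inputs, and control set $U$, we prove that

$$\kappa=\min\{n+1,\ m_d+1,\ \operatorname{ext}(U)\}$$

heads certify the value function to any accuracy, where $\operatorname{ext}(U)$ counts the extreme points of the convex hull of $U$. A single DeepONet with $\kappa$ heads does so simultaneously for all avoid functions in a bounded Lipschitz class. Two heads suffice whenever the controller actuates a direction that the adversary does not. The number $\kappa$ is optimal for every $n$, $m_d$, and $U$: there is a game in which every certificate with fewer heads errs by the full range of the value function, regardless of width and depth. Finally, for convex $U$, we show that $\kappa$ is also the exact worst-case number of smooth time-varying feedback laws that a nearly optimal switching controller needs.

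## I. Introduction

*Reach-avoid differential games* describe a controller that must reach a target in time and without collision, against every disturbance. Their value functions solve an HJI variational inequality in the viscosity sense [2], [3]. *DeepReach* [4] learns one such function from its residual. *RA-PI-DeepONet* [1] uses a DeepONet [5] to learn the *solution operator*, which sends an avoid function to its value function. It is shown in [1] that this operator is $1$-Lipschitz and can be approximated uniformly by that architecture.

However, the uniform error is not observable without reference solutions. What can be computed is the residual, and a low training residual can accompany a wrong value [6]. Guarantees have therefore been based on *pointwise* residual bounds. Hofgard [7] proves that the uniform DeepReach loss can be made small and controls the error, assuming that a classical solution exists. *ConDR* [8] trains the residual toward the safe sign and converts a global residual bound for a $C^1$ network into a safety certificate. These results leave open the converse question for nonsmooth value functions: *which architectures contain accurate certificates?*

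It is classical that continuous feedback and smooth Lyapunov functions can be insufficient [9], [10]. The usual remedy is to combine many smooth pieces, as in *max-plus methods* [11], *min-type networks* [12], [13], and nearly optimal *patchy feedbacks* [14], [15]. In these approximation schemes, the number of pieces grows as the error decreases. Hysteresis between a few feedback laws is used for quasi-optimal stabilization under analyticity assumptions [16] and in *synergistic control* [17]. We know of no earlier bound on the number of pieces for differential games that is independent of the accuracy, and of no matching lower bound. Operator learning needs a bound that is also independent of the state dimension, since every sensor value of the avoid function acts as another state.

*Contributions.* First, we prove that the minimum of $\kappa$ smooth functions certifies the value function of an input-affine game to any accuracy (Theorem 2). For arbitrary nonlinear dynamics, $n+1$ functions suffice. Second, we obtain a universal approximation theorem for the solution operator in which every output is a certificate (Theorem 3). Third, we show that $\kappa$ cannot be reduced (Theorem 4). Finally, we derive the corresponding result for switching controllers and show that two heads suffice for the vehicles of [1].

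*Notation.* We write $z=(t,x)$ and $\nabla w=(\partial_tw,\partial_xw)$. The Euclidean norm is $\|\cdot\|$, and $s_+\triangleq\max\{s,0\}$. For a compact set $S$, $\operatorname{ext}(S)\in\mathbb N\cup\{\infty\}$ is the number of extreme points of its convex hull $\operatorname{conv}S$. We use Whitney's observation that every closed subset of a Euclidean space is the zero set of a smooth nonnegative function. The gradient of such a function vanishes on that set.

## II. Reach-Avoid Differential Games and Certificates

In this section, we define certificates with several heads and prove that they bound the value function from above.

Consider the system

$$\dot x(t)=F(x(t),u(t),d(t)),\qquad t_0\le t\le t_{\rm f},\tag{1}$$

where $x(t)\in\mathbb R^n$ and the measurable inputs take values in nonempty compact sets $U\subset\mathbb R^{m_u}$ and $D\subset\mathbb R^{m_d}$, with $m_d\ge1$. The map $F$ is continuous, satisfies $\|F\|\le c_F$, and is $L_F$-Lipschitz in $x$. Let $T\triangleq t_{\rm f}-t_0>0$. The reach function $r$ and the avoid function $a$ are bounded and Lipschitz on $\mathbb R^n$. The value function is

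$$V_a(t,x)\triangleq\inf_\gamma\sup_{d(\cdot)}\ \min_{\tau\in[t,t_{\rm f}]}\max\Big\{r(x(\tau)),\ \max_{s\in[t,\tau]}a(x(s))\Big\},\tag{2}$$

where $\gamma$ ranges over nonanticipative strategies and $x(\cdot)$ solves (1) with $x(t)=x$ and $u=\gamma[d]$. In particular, $a\le V_a\le\max\{r,a\}$.

For $\pi\in\mathbb R^{n+1}$ and $w\in C^1$, define the space-time Hamiltonian and the residual by

$$\mathcal H(x,\pi)\triangleq\max_{d\in D}\min_{u\in U}\ \pi\cdot(1,F(x,u,d)),$$

$$\mathcal R_a[w]\triangleq\max\big\{\min\{\mathcal H(x,\nabla w),\ r-w\},\ a-w\big\}.\tag{3}$$

This is the double-obstacle residual of [3]. The residual used in [1], which characterizes the same value function, is treated in Corollary 1. Note that

$$\mathcal H(x,\pi+\pi')\le\mathcal H(x,\pi)+\max_{u,d}\ \pi'\cdot(1,F(x,u,d)).\tag{4}$$

**Theorem 1** ([2], [3]). *For every $t_1<t_{\rm f}$, $V_a$ is bounded and Lipschitz on $[t_1,t_{\rm f}]\times\mathbb R^n$, and $V_a(t_{\rm f},\cdot)=\max\{r,a\}$. Let $\psi\in C^1$ agree with $V_a$ at a point $z$ with $t<t_{\rm f}$. If $V_a-\psi$ has a local maximum at $z$, then $\mathcal R_a[\psi](z)\ge0$. If it has a local minimum there, then $\mathcal R_a[\psi](z)\le0$.*

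**Definition 1.** A *$k$-head function* is a function $W=\min_{1\le j\le k}w_j$ with specified heads $w_j\in C^1(\mathbb R^{n+1})$. Head $j$ is *active* at $z$ if $w_j(z)=W(z)$. Given a compact set $X\subset\mathbb R^n$, we call $W$ a *certificate for $a$ on $X$* if $W(t_{\rm f},\cdot)\ge r$ on $X$ and

$$\mathcal R_a[w_j](z)\le0\quad\text{whenever } j \text{ is active at } z\in[t_0,t_{\rm f}]\times X.$$

The certificate is *strict* if both inequalities are strict.

These conditions involve only values and first derivatives of the heads. Fix a nonempty compact set $\Omega\subset\mathbb R^n$, and let $\Omega'\triangleq\{x:\operatorname{dist}(x,\Omega)\le c_FT+1\}$. The next proposition is a standard comparison argument.

**Proposition 1.** *If $W$ is a certificate for $a$ on $\Omega'$, then $V_a\le W$ on $[t_0,t_{\rm f}]\times\Omega$.*

*Proof.* Otherwise, by continuity, $V_a>W$ at some $(t_1,x_1)$ with $t_1>t_0$ and $x_1\in\Omega$. Set

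$$\psi(t,x)\triangleq A\Big(\sqrt{\|x-x_1\|^2+\tfrac14}-c_F(t-t_0)-\tfrac12\Big)_+^2+\frac{\varepsilon}{t-t_0}.$$

Then $\nabla\psi\cdot(1,F)<0$ for all inputs. The first term vanishes at $(t_1,x_1)$ and is at least $A/4$ for $x\in\partial\Omega'$. Also, $V_a\le W$ at $t=t_{\rm f}$. Hence, for large $A$ and small $\varepsilon>0$, the function $V_a-W-\psi$ has a positive maximum at an interior point of $[t_0,t_{\rm f}]\times\Omega'$.

If $j$ is active at that point, then $V_a-w_j-\psi$ also has a maximum there. Since $V_a>w_j\ge a$ there, Theorem 1 gives $\mathcal H(x,\nabla w_j+\nabla\psi)\ge0$ and $r\ge V_a>w_j$. The certificate condition then gives $\mathcal H(x,\nabla w_j)\le0$, which contradicts (4). ∎

## III. Multi-Head Neural Operators

In this section, we construct accurate certificates with a fixed number of heads. We first state the condition on the dynamics and two tools. We then treat games with frozen coefficients, assemble the local certificates, and pass to the solution operator.

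### A. The Order of the Dynamics

Call $F$ *separated at $x$* if $F(x,u,d)=F_1(u)+F_2(d)$ for some continuous $F_1$ and $F_2$, which may depend on $x$.

**Definition 2.** The dynamics are *of order $k$ at $x$* if at least one of the following holds.

- **(A)** $F$ is separated at $x$ and $\operatorname{ext}(F_1(U))\le k$.
- **(B)** $F$ is separated at $x$, $k\ge2$, and there is a row vector $\xi$ such that $\xi F_2$ is constant and $\xi F_1$ is not.
- **(C)** The affine hull of $F(x,U,D)$ has dimension at most $k-1$.

The alternative that holds may vary from point to point.

**Proposition 2.** *All dynamics are of order $n+1$ everywhere. If $F=f(x,u)+E(x)d$, then they are of order $m_d+1$ everywhere. If moreover $f$ is affine in $u$, that is, the game is input-affine, then they are everywhere of order*

$$\kappa\triangleq\min\{n+1,\ m_d+1,\ \operatorname{ext}(U)\}.\tag{5}$$

*Proof.* The first claim follows from (C). For the second, if all differences $f(x,u)-f(x,u')$ lie in the range of $E(x)$, then (C) holds. Otherwise, some $\xi$ annihilates this range but not all the differences, and (B) holds. The third claim follows from the first two and (A), since an affine map cannot increase the number of extreme points. ∎

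### B. Merging Heads

Let $Z\subset\mathbb R^{n+1}$ be compact and let $P(z,s,\pi)$ be continuous. A $k$-head function is *$P$-strict on $Z$* if $P(z,w_j(z),\nabla w_j(z))<0$ whenever $j$ is active at $z\in Z$. Let $\mathcal M_k(P,Z)$ be the closure of the set of these functions in $C(Z)$. Repeating a head shows that $\mathcal M_k\subseteq\mathcal M_{k+1}$.

The following lemma merges many pieces into $k$ heads. Different parts of one piece may be assigned to different heads.

**Lemma 1.** *Let $\Phi=\min_i\phi_i$ for finitely many $\phi_i\in C^1(\mathbb R^{n+1})$. Let $K_{ij}\subseteq Z$, $1\le j\le k$, be closed sets such that*

1. *$\{z\in Z:\phi_i(z)=\Phi(z)\}\subseteq\bigcup_jK_{ij}$ for every $i$;*
2. *$P(z,\Phi(z),\pi)<0$ for every $z\in Z$, every $j$, and every $\pi\in\operatorname{conv}\{\nabla\phi_i(z):z\in K_{ij}\}$.*

*Then $\Phi\in\mathcal M_k(P,Z)$.*

*Proof.* Let $g_{ij}\ge0$ be smooth with zero set $K_{ij}$, and define

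$$w_j^\eta\triangleq-\eta\log\sum_i\exp\big(-(\phi_i+g_{ij})/\eta\big).$$

By condition 1, $\min_{i,j}(\phi_i+g_{ij})=\Phi$ on $Z$. Thus $W^\eta\triangleq\min_jw_j^\eta\to\Phi$ uniformly on $Z$ as $\eta\downarrow0$. Moreover,

$$\nabla w_j^\eta=\sum_i\lambda_{ij}^\eta\nabla(\phi_i+g_{ij}),\qquad\lambda^\eta_{ij}\triangleq e^{(w_j^\eta-\phi_i-g_{ij})/\eta},\qquad\sum_i\lambda_{ij}^\eta=1.$$

Suppose that $W^\eta$ fails to be $P$-strict along a sequence $\eta\downarrow0$. Along a subsequence, the failure occurs for a fixed active head $j$ at points $z_\eta\to z$, and $\lambda_{ij}^\eta(z_\eta)\to\lambda_i$. If $\lambda_i>0$, then the formula for $\lambda^\eta_{ij}$ gives $\phi_i(z)+g_{ij}(z)=\Phi(z)$. Hence $z\in K_{ij}$ and $\nabla g_{ij}(z)=0$. Therefore $\nabla w_j^\eta(z_\eta)$ converges to a point $\pi$ of the convex hull in condition 2, while $P(z,\Phi(z),\pi)\ge0$. This is a contradiction. ∎

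The second tool makes the residual very negative on thin layers, at a small cost in value. An affine function $\vartheta(t,x)$ is a *clock* if $\nabla\vartheta\cdot(1,v)\ge1$ for every velocity $v$ of the dynamics under consideration. By (4),

$$\mathcal H(x,\pi-\lambda\nabla\vartheta)\le\mathcal H(x,\pi)-\lambda,\qquad\lambda\ge0.\tag{6}$$

Fix a nonincreasing $C^1$ function $\varrho:\mathbb R\to[0,3]$ with $\varrho'=-1$ on $[-1,1]$. For a finite family $\Theta$ of clocks and $\omega>0$, let

$$\beta_{\Theta,\omega}\triangleq\sum_{\vartheta\in\Theta}\omega\varrho(\vartheta/\omega),\qquad N_{\Theta,\omega}\triangleq\bigcup_{\vartheta\in\Theta}\{|\vartheta|\le\omega\}.$$

Then $0\le\beta_{\Theta,\omega}\le3|\Theta|\omega$, and (6) gives, for $C\ge0$,

$$\mathcal H\big(x,\pi+C\nabla\beta_{\Theta,\omega}(z)\big)\le\mathcal H(x,\pi)-C\,\mathbf 1_{N_{\Theta,\omega}}(z).\tag{7}$$

### C. Games With Frozen Coefficients

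Case (C) uses a result of Bárány, Shlosman, and Szűcs [19, Lemma 1]; see also [20, Theorem 3.4]. Let $e\ge1$ and $1\le s\le e+1$. The space $\Delta_e^{(s)}$ of $s$-tuples of probability vectors in $\mathbb R^{e+1}$ with pairwise disjoint supports is nonempty and $(e-s)$-connected. That is, every continuous map into it from a sphere of dimension at most $e-s$ extends to the ball.

**Lemma 2.** *Let $Y\subset\mathbb R^e$ be a closed cube and let $\ell_i$ be finitely many affine functions on $\mathbb R^e$. Suppose that no $e+2$ of them agree at a point, and that any $s\le e+1$ of them agree on a set of dimension at most $e+1-s$. Let $Y_i\triangleq\{y\in Y:\ell_i(y)=\min_{i'}\ell_{i'}(y)\}$. Then there are closed sets $Y_{ij}$, $1\le j\le e+1$, with $Y_i=\bigcup_jY_{ij}$ and $Y_{ij}\cap Y_{i'j}=\emptyset$ for $i\ne i'$.*

*Proof.* The polytopes $Y_i$ and their faces form a polytopal subdivision of $Y$. On the relative interior of a cell, the set $S$ of minimizing indices is constant, and the cell has dimension at most $e+1-|S|$.

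We construct continuous maps $\mu_i$ from $Y_i$ to the probability vectors in $\mathbb R^{e+1}$ such that, at each point, the maps defined there have pairwise disjoint supports. We proceed by induction on the dimension of the cells. At a vertex, choose any point of $\Delta_e^{(|S|)}$. On the boundary of a higher-dimensional cell, all indices of $S$ are still minimizing. Thus $(\mu_i)_{i\in S}$ is already defined there and maps a sphere of dimension at most $e-|S|$ into $\Delta_e^{(|S|)}$. It therefore extends over the cell.

Finally, let $Y_{ij}$ be the set of $y\in Y_i$ at which the $j$th coordinate of $\mu_i(y)$ is at least $1/(e+1)$. ∎

The next proposition is the local form of the main result. In case (B), the controller records its current decision in the fine-scale value of $\xi x$, which the adversary cannot alter. One head moves $\xi x$ to the value that encodes a decision, and the other carries out the decision. The periodic profile used for this purpose resembles the corrugations of convex integration [18].

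**Proposition 3.** *Suppose that the dynamics are of order $k$ at $\bar x$, and let $\bar{\mathcal H}(\pi)\triangleq\mathcal H(\bar x,\pi)$. Let $\ell_i(t,x)$ be finitely many affine functions with $\bar{\mathcal H}(\nabla\ell_i)<0$. Then $\min_i\ell_i\in\mathcal M_k(\bar{\mathcal H},Z)$ for every compact $Z\subset\mathbb R^{n+1}$.*

*Proof.* In the separated cases, let $U_0\triangleq\operatorname{conv}F_1(U)$ and

$$\mathcal H_v(\pi)\triangleq\max_{d\in D}\ \pi\cdot(1,v+F_2(d)),\qquad v\in U_0.$$

Each $\mathcal H_v$ is convex, and $\bar{\mathcal H}=\min_{v\in U_0}\mathcal H_v$, with the minimum attained at an extreme point.

*Case (A).* List the extreme points as $v^1,\dots,v^k$, allowing repetitions. Apply Lemma 1 with $K_{ij}=Z$ if $\mathcal H_{v^j}(\nabla\ell_i)<0$ and $K_{ij}=\emptyset$ otherwise. Condition 2 follows from the convexity of $\mathcal H_{v^j}$.

*Case (B).* By moving a constant vector from $F_2$ to $F_1$, assume that $\xi F_2=0$. Let $v_-,v_+\in U_0$ minimize and maximize $\xi v$, and put $s_\pm\triangleq\xi v_\pm$, so that $s_-<s_+$. The set of $v\in U_0$ with $\mathcal H_v(\nabla\ell_i)<0$ is nonempty and relatively open, so its image under $\xi$ contains an interval. Choose $v_i$ in this set so that the numbers $s_i\triangleq\xi v_i$ are distinct and smaller than $s_+$. With $\theta_i\triangleq\xi x-s_it$, we have

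$$\mathcal H_v(\pi+\lambda\nabla\theta_i)=\mathcal H_v(\pi)+\lambda(\xi v-s_i),\qquad\lambda\in\mathbb R.\tag{8}$$

Choose $A>0$, and then $C>0$, so that for every $i$,

$$\mathcal H_{v_+}(\nabla\ell_i)<A(s_+-s_i),\qquad\mathcal H_{v_-}(\nabla\ell_i)+A(s_i-s_-)<C.\tag{9}$$

For $0<\omega<\delta/2$, take a $\delta$-periodic $C^1$ function $\psi$ with $\min\psi=0$ and $\psi'\ge-A$, such that $\psi'=-A$ at distance at least $\omega$ from $\delta\mathbb Z$. Then $0\le\psi\le A\delta$. Define

$$K_{i1}\triangleq\{z\in Z:\operatorname{dist}(\theta_i(z),\delta\mathbb Z)\ge\omega\},\qquad K_{i2}\triangleq\{z\in Z:\operatorname{dist}(\theta_i(z),\delta\mathbb Z)\le\omega\}.$$

If $z\in K_{i2}\cap K_{i'2}$ with $i\ne i'$, then $(s_i-s_{i'})t$ is within $2\omega$ of $\delta\mathbb Z$. Since $Z$ is bounded, all such points lie in $N_{\Theta,c\omega}$, for a finite family $\Theta$ of clocks of the form $t-\tau$ and a constant $c>0$, both independent of $\omega$. Let

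$$\phi_i\triangleq\ell_i+\psi(\theta_i)+C\beta_{\Theta,c\omega}.$$

Inequality (7) also holds for each $\mathcal H_v$. Together with (8) and (9), it gives the following at every $z\in Z$.

- If $z\in K_{i1}$, then $\mathcal H_{v_+}(\nabla\phi_i)\le\mathcal H_{v_+}(\nabla\ell_i)-A(s_+-s_i)<0$.
- If $z\in K_{i2}$ for exactly one $i$, then $\mathcal H_{v_i}(\nabla\phi_i)\le\mathcal H_{v_i}(\nabla\ell_i)<0$.
- If $z\in K_{i2}$ for several $i$, then each of them satisfies $\mathcal H_{v_-}(\nabla\phi_i)\le\mathcal H_{v_-}(\nabla\ell_i)+A(s_i-s_-)-C<0$.

In each situation, one convex function $\mathcal H_v\ge\bar{\mathcal H}$ is negative at all gradients assigned to the head in question. Lemma 1 gives $\min_i\phi_i\in\mathcal M_2(\bar{\mathcal H},Z)$. Now let $\omega\to0$, and then $\delta\to0$.

*Case (C).* Let the affine hull of $F(\bar x,U,D)$ be $v_0+Y_0$, where $Y_0$ is a subspace of dimension $e\le k-1$. If $e=0$, then case (A) applies, so assume $e\ge1$. Let $y$ and $y'$ be the components of $x-tv_0$ in $Y_0$ and $Y_0^\perp$, and put $b\triangleq(t,y')$. Since $y'$ is constant along the frozen dynamics, the sum of $t$ and any affine function of $y'$ is a clock. Enlarging $Z$, assume that $Z=B\times Y$ is a product of cubes in the coordinates $(b,y)$.

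Because $\mathcal M_k$ is closed, we may perturb the $\ell_i$ slightly. Assume therefore that any $s\le e+1$ of their $y$-gradients are affinely independent, and likewise any $e+2$ of their $(t,y)$-gradients. Equality of $e+2$ given functions then determines $t$ as an affine function of $y'$. Consequently, there is a finite family $\Theta_1$ of clocks, depending only on $b$, such that Lemma 2 applies to the functions $\ell_i(b,\cdot)$ whenever no member of $\Theta_1$ vanishes at $b$.

For such a $b$, replace the sets given by Lemma 2 by small closed neighborhoods $Y_{ij}^b$ in $Y$, still disjoint in $i$ for each $j$. By compactness of $Y$, there is an open neighborhood $O_b$ of $b$ such that, for $b'\in O_b$, the set where $\ell_i(b',\cdot)$ is minimal is contained in $\bigcup_jY_{ij}^b$.

Fix $\omega_1>0$. The sets $O_b$ cover the compact set

$$B_1\triangleq\{b\in B:|\vartheta(b)|\ge\omega_1\text{ for all }\vartheta\in\Theta_1\}.$$

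The clocks $t,\ t+y'_1,\dots,t+y'_{n-e}$ are coordinates for $b$. Hence there is a finite family $\Theta_2$ of their translates whose zero sets cut $B$ into cells of diameter less than a Lebesgue number of this cover. For $\omega_2>0$, the set

$$\{b\in B_1:|\vartheta(b)|\ge\omega_2\text{ for all }\vartheta\in\Theta_2\}$$

is then a finite disjoint union of compact sets $B^\alpha$, each contained in some $O_{b_\alpha}$. Choose $C>0$ larger than the maximum of $\bar{\mathcal H}$ on $\operatorname{conv}\{\nabla\ell_i\}$, and define

$$N\triangleq Z\cap(N_{\Theta_1,\omega_1}\cup N_{\Theta_2,\omega_2}),\qquad K_{ij}\triangleq N\cup\bigcup_\alpha\big(B^\alpha\times Y_{ij}^{b_\alpha}\big),$$

$$\phi_i\triangleq\ell_i+C\beta_{\Theta_1,\omega_1}+C\beta_{\Theta_2,\omega_2}.$$

The $\phi_i$ and the $\ell_i$ have the same minimizing indices, so condition 1 of Lemma 1 holds. On $N$, condition 2 follows from (7) and the choice of $C$. Off $N$, a point belongs to $K_{ij}$ for at most one $i$ for each $j$, and $\bar{\mathcal H}(\nabla\phi_i)\le\bar{\mathcal H}(\nabla\ell_i)<0$. Thus $\min_i\phi_i\in\mathcal M_{e+1}(\bar{\mathcal H},Z)$. Let $\omega_2\to0$, and then $\omega_1\to0$. ∎

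### D. Certificates for a Fixed Avoid Function

The next theorem shows that passing from frozen to variable coefficients requires no additional heads.

**Theorem 2.** *Let $X\subset\mathbb R^n$ be compact, and suppose that the dynamics are of order $k$ at every point of $X$. For every avoid function $a$ and every $\epsilon>0$, there is a strict $k$-head certificate $W$ for $a$ on $X$ such that*

$$V_a<W<V_a+\epsilon\quad\text{on }Q\triangleq[t_0,t_{\rm f}]\times X.$$

*Proof.* Write $V=V_a$ and $P(z,s,\pi)\triangleq\min\{\mathcal H(x,\pi),r(x)-s\}$. It suffices to prove that $V\in\mathcal M_k(P,Q)$. Indeed, adding $\epsilon/2$ to a $P$-strict function at distance less than $\epsilon/2$ from $V$ gives the required certificate, since $V\ge a$ and $V(t_{\rm f},\cdot)\ge r$.

*Step 1: Many heads.* We use the standard inf-convolution [21]. Let $\Lambda$ be a Lipschitz constant for $r$, and for $V$ on $\Pi\triangleq[t_0-1,t_{\rm f}]\times\mathbb R^n$. For $\varepsilon,\delta>0$ with $2\Lambda\delta<1$, and $z'\in\Pi$, let

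$$\phi_{z'}(z)\triangleq V(z')+\frac{\|z-z'\|^2}{2\delta}+\varepsilon(1+t_{\rm f}-t).$$

For $z\in Q$, the minimum over $z'$ is within $\varepsilon(1+T)+\Lambda^2\delta/2$ of $V(z)$. Every minimizer $z'=(t',x')$ satisfies $\|z-z'\|\le2\Lambda\delta$.

If $V(z')\ge r(x')$, then $r(x)-\phi_{z'}(z)\le2\Lambda^2\delta-\varepsilon$. Otherwise, $t_0-1<t'<t_{\rm f}$, and Theorem 1 gives $\mathcal H(x',(z-z')/\delta)\le0$. It follows that $\mathcal H(x,\nabla\phi_{z'}(z))\le4L_F\Lambda^2\delta-\varepsilon$. For small $\delta$, we therefore have $P(z,\phi_{z'}(z),\nabla\phi_{z'}(z))<0$ at every minimizing pair $(z,z')$.

Now restrict $z'$ to finer and finer finite nets of $\{z'\in\Pi:\operatorname{dist}(z',Q)\le1\}$. The minima converge uniformly on $Q$, and every limit of active pairs is a minimizing pair. Hence sufficiently fine nets give $P$-strict functions.

Thus $V$ is a uniform limit of $P$-strict functions $\Phi=\min_i\phi_i$ with finitely many heads. We fix one such $\Phi$ and show that $\Phi\in\mathcal M_k(P,Q)$.

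*Step 2: Small sets.* We claim that, given $\eta,R>0$, the following holds for all sufficiently small $h$. For every compact $Z\subseteq Q$ of diameter at most $Rh$, some $k$-head function $W$ is $P$-strict on $Z$ and satisfies $|W-\Phi|<\eta h$ on $Z$.

Suppose that this fails for $h_\nu\to0$ and sets $Z_\nu$. Pick $z_\nu\in Z_\nu$. Along a subsequence, $z_\nu\to\bar z=(\bar t,\bar x)$ and

$$(\phi_i(z_\nu)-\Phi(z_\nu))/h_\nu\to b_i\in[0,\infty],$$

with at least one $b_i$ equal to zero. If $b_i<\infty$, then $i$ is active at $\bar z$. Uniformly for $\|\zeta\|\le R$,

$$\frac{\Phi(z_\nu+h_\nu\zeta)-\Phi(z_\nu)}{h_\nu}\to\Psi(\zeta)\triangleq\min_{i:\,b_i<\infty}\big(b_i+\nabla\phi_i(\bar z)\cdot\zeta\big).$$

If $\Phi(\bar z)\le r(\bar x)$, then $\mathcal H(\bar x,\nabla\phi_i(\bar z))<0$ for these indices. Proposition 3 gives a function $\min_{j\le k}v_j$ that is $\bar{\mathcal H}$-strict and within $\eta/2$ of $\Psi$ on the ball $\|\zeta\|\le R$. If $\Phi(\bar z)>r(\bar x)$, take any $k$-head function within $\eta/2$ of $\Psi$ on that ball.

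Consider the heads $\Phi(z_\nu)+h_\nu v_j((z-z_\nu)/h_\nu)$. For large $\nu$, their minimum differs from $\Phi$ by less than $\eta h_\nu$ on $Z_\nu$. It is also $P$-strict there. In the first case, this holds because the rescaling preserves gradients, the active sets are compact, and $\mathcal H$ is continuous. In the second case, the heads exceed $r$ on $Z_\nu$. This contradiction proves the claim.

*Step 3: Assembly.* The clocks $\vartheta_0\triangleq t$ and $\vartheta_l\triangleq(1+c_F)t+x_l$, $1\le l\le n$, are linear coordinates on $\mathbb R^{n+1}$. For $h\le1$, consider the nonempty cells

$$Q_\alpha\triangleq\{z\in Q:\alpha_lh\le\vartheta_l(z)\le(\alpha_l+1)h,\ 0\le l\le n\},\qquad\alpha\in\mathbb Z^{n+1}.$$

They have diameter at most $Rh$, with $R$ independent of $h$. Given $\eta>0$, fix $h$ as in Step 2. We obtain functions $W_\alpha=\min_{j\le k}w_{\alpha j}$ that are $P$-strict and satisfy $|W_\alpha-\Phi|<\eta h$ on $Q_\alpha$. By adding to all heads of $W_\alpha$ a large multiple of a smooth nonnegative function with zero set $Q_\alpha$, we also arrange that

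$$W_\alpha>\Phi-\eta h\quad\text{on all of }Q.\tag{10}$$

Let $\bar s$ be the largest value of $\sum_l\alpha_l$, and put $c_\alpha\triangleq2\eta h(\bar s-\sum_l\alpha_l)$. Then $0\le c_\alpha\le\eta R'$, where $R'$ depends only on $Q$ and $c_F$. Let $\Theta$ consist of the clocks $\vartheta_l-\alpha_lh$, and fix

$$C>(1+c_F)\max_{\alpha,j}\max_Q\|\nabla w_{\alpha j}\|.$$

For $\omega>0$, write $\beta=\beta_{\Theta,\omega}$ and define

$$\tilde\phi_{\alpha j}\triangleq w_{\alpha j}+c_\alpha+\frac{\eta(R'+2)}{\omega^2}\sum_l(\alpha_lh-\vartheta_l)_+^2+C\beta,\qquad\tilde\Phi\triangleq\min_{\alpha,j}\tilde\phi_{\alpha j}.$$

On $Q_\alpha$, the sum of squares vanishes together with its gradient, and

$$\Phi-\eta h<\tilde\Phi\le\min_j\tilde\phi_{\alpha j}<\Phi+\eta h+c_\alpha+C\beta.\tag{11}$$

We apply Lemma 1, assigning the set $\{z\in Q:\tilde\phi_{\alpha j}=\tilde\Phi\}$ of the piece $\tilde\phi_{\alpha j}$ to head $j$, and the empty set to the other heads. Condition 1 is immediate. We check condition 2 separately off and on $N_{\Theta,\omega}$.

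Let $z\in Q_\alpha\setminus N_{\Theta,\omega}$ and $\alpha'\ne\alpha$. If $\alpha'_l>\alpha_l$ for some $l$, then $\alpha'_lh-\vartheta_l(z)>\omega$, so the third term of $\tilde\phi_{\alpha'j}$ is at least $\eta(R'+2)\ge c_\alpha+2\eta h$. Otherwise, $c_{\alpha'}\ge c_\alpha+2\eta h$. In both cases, (10) and (11) show that $\tilde\phi_{\alpha'j}(z)>\tilde\Phi(z)$. Thus head $j$ receives at most the single piece $\tilde\phi_{\alpha j}$, and only if $w_{\alpha j}$ is active in $W_\alpha$. Condition 2 follows from the strictness of $W_\alpha$, from (7), and from $\tilde\phi_{\alpha j}\ge w_{\alpha j}$.

Let $z\in Q\cap N_{\Theta,\omega}$. Every convex combination of the gradients $\nabla\tilde\phi_{\alpha j}(z)$ has the form

$$\pi-\sum_l\lambda_l\nabla\vartheta_l+C\nabla\beta(z),\qquad\lambda_l\ge0,\quad(1+c_F)\|\pi\|<C.$$

By (6) and (7), $\mathcal H$ is negative at this vector.

Therefore $\tilde\Phi\in\mathcal M_k(P,Q)$. By (11), $|\tilde\Phi-\Phi|\le\eta(1+R')+3C|\Theta|\omega$ on $Q$. Letting $\omega\to0$, and then $\eta\to0$, completes the proof. ∎

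### E. Certified Universal Approximation

For $M,L>0$, let $\mathcal A_{\rm c}$ be the class of $L$-Lipschitz functions $a:\mathbb R^n\to[-M,M]$. Given sensor points $x^1,\dots,x^m\in\Omega'$, let $\bar a\triangleq(a(x^1),\dots,a(x^m))$. A *$k$-head DeepONet* is an operator

$$\hat W[a](t,x)\triangleq\min_{1\le j\le k}\ \sum_{l=1}^p\mathcal B_{jl}(\bar a)\,\mathcal N_l(t,x),\tag{12}$$

with a branch network $\mathcal B:\mathbb R^m\to\mathbb R^{k\times p}$ and a shared trunk network $\mathcal N:\mathbb R^{n+1}\to\mathbb R^p$.

**Theorem 3.** *Suppose that the dynamics are of order $k$ on $\Omega'$, and let $\sigma\in C^1(\mathbb R)$ be nonpolynomial. For every $\epsilon>0$, there is a $k$-head DeepONet with activation $\sigma$ such that, for every $a\in\mathcal A_{\rm c}$, the function $\hat W[a]$ is a strict certificate for $a$ on $\Omega'$ and*

$$V_a\le\hat W[a]\le V_a+\epsilon\quad\text{on }[t_0,t_{\rm f}]\times\Omega.\tag{13}$$

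*In particular, $\kappa$ heads suffice for every input-affine game.*

*Proof.* Let the sensors form a $\delta$-net of $\Omega'$, with $2L\delta\le\epsilon/2$. For $y\in\mathbb R^m$, let $\tilde a(x,y)$ be $\min_i(y_i+L\|x-x^i\|)$ truncated to $[-M,M]$. This function is bounded and Lipschitz, and for $a\in\mathcal A_{\rm c}$,

$$a\le\tilde a(\cdot,\bar a)\le a+\epsilon/2\quad\text{on }\Omega'.\tag{14}$$

Append the states $y$ to (1), with $\dot y=0$, and use $\tilde a$ as the avoid function. Each of (A), (B), and (C) is preserved, so the extended dynamics are still of order $k$. The extended value function is $\tilde V(t,x,y)=V_{\tilde a(\cdot,y)}(t,x)$. Theorem 2 gives a strict certificate $\min_{j\le k}w_j(t,x,y)<\tilde V+\epsilon/2$ on $\Omega'\times[-M,M]^m$.

By compactness, these strict inequalities persist under uniformly small changes of the heads and their $(t,x)$-gradients. Here we use that a limit of points where a perturbed head is active is a point where the original head is active. Derivatives in $y$ do not enter the residual.

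We may therefore replace the heads by polynomials, which have the form $\sum_lB_{jl}(y)N_l(t,x)$. Networks with one hidden layer and activation $\sigma$ are dense in $C^1$ on compact sets [22, Theorem 4.1]. Hence we may also replace $B_{jl}$ and $N_l$ by networks.

Setting $y=\bar a$ gives (12), and by (14) the output is a strict certificate for $a$. Proposition 1 gives the lower bound in (13). Trajectories from $\Omega$ remain in $\Omega'$, so (2) and (14) imply $\tilde V(t,x,\bar a)\le V_a(t,x)+\epsilon/2$ for $x\in\Omega$, as in the Lipschitz estimate of [1]. This gives the upper bound. ∎

For this network, a loss that penalizes violations of Definition 1 is exactly zero, for all avoid functions in $\mathcal A_{\rm c}$ and all collocation points. The modified output $\min\{\max\{r,a\},\hat W[a]\}$ also satisfies (13) and meets the terminal condition exactly.

## IV. Optimality of the Number of Heads

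In this section, we show that (5) cannot be improved. We use the extremal configuration in Helly's theorem: the adversary can force a common velocity against any $\kappa-1$ control values, but not against all of them. The lower bound covers every continuous way of selecting among the heads, including maxima and nested minima and maxima.

**Theorem 4.** *Fix $n,m_d\ge1$ and a compact set $U$ with more than one point, and let $\kappa$ be given by (5). There are an input-affine game with these data, smooth functions $r$ and $a$ with values in $[-1,1]$, and a ball $\Omega$, such that the following hold for every horizon $T\ge\kappa+1$.*

1. *$V_a(t_0,\cdot)\equiv-1$.*
2. *Let $k<\kappa$, let $w_1,\dots,w_k\in C^1$, and let $W$ be continuous with $W(z)\in\{w_1(z),\dots,w_k(z)\}$ on $[t_0,t_{\rm f}]\times\Omega$. Suppose that, on this set, $W(t_{\rm f},\cdot)\ge r-\delta$ and $\mathcal R_a[w_j]\le\delta$ wherever $w_j=W$, for some $\delta\ge0$. Then*

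$$\max_{x\in\Omega}\big(W(t_0,x)-V_a(t_0,x)\big)\ge2-(1+T)\delta.\tag{15}$$

*Proof. Step 1: The input sets.* We first find linear functionals $\lambda_1,\dots,\lambda_\kappa$ with sum zero whose sets of maximizers on $U$ are pairwise disjoint. The support function of $U$ is differentiable almost everywhere. Hence, for some $\lambda$, both $\lambda$ and $-\lambda$ have unique maximizers $u^+$ and $u^-$. These differ because $U$ is not a point.

By Straszewicz's theorem, the exposed points of $\operatorname{conv}U$ are dense in its extreme points, so there are at least $\kappa$ of them. Let $\lambda_3,\dots,\lambda_\kappa$ expose distinct points other than $u^\pm$, and set

$$\lambda_1\triangleq A\lambda,\qquad\lambda_2\triangleq-A\lambda-\sum_{i\ge3}\lambda_i.$$

As $A\to\infty$, the maximizers of $\lambda_2$ approach $u^-$, so a large $A$ gives the required functionals.

Put $M_i\triangleq\max_U\lambda_i$ and $c_i(u)\triangleq M_i-1-\lambda_i(u)\ge-1$. The second smallest of the numbers $M_i-\lambda_i(u)$ is continuous and positive on $U$. After multiplying all $\lambda_i$ by a large constant, we may thus assume that

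$$\text{for each }u\in U,\ c_i(u)<\kappa\text{ for at most one index }i.\tag{16}$$

Let $Y\triangleq\{y\in\mathbb R^\kappa:\sum_iy_i=0\}$. Since $\kappa-1\le\min\{n,m_d\}$, we may regard $Y$ isometrically as a subspace of both $\mathbb R^n$ and $\mathbb R^{m_d}$. Define

$$Gu\triangleq-(\lambda_1(u),\dots,\lambda_\kappa(u))\in Y,\qquad D\triangleq\{d\in Y:d_i\le M_i-1\text{ for all }i\}.$$

Then $D$ is compact, and $Gu+D=\{v\in Y:v_i\le c_i(u)\text{ for all }i\}$.

Given at most $\kappa-1$ controls $u^j$, (16) provides an index $i^*$ with $c_{i^*}(u^j)\ge\kappa$ for all $j$. The vector $v$ with $v_{i^*}=\kappa-1$ and all other coordinates equal to $-1$ satisfies

$$v\in\bigcap_j(Gu^j+D),\qquad\|v\|\le\kappa.\tag{17}$$

In particular, $D$ is nonempty.

*Step 2: The game.* Let $f(x)$ be the projection of $x$ onto the ball $\{\|x\|\le\kappa+1\}$, and consider

$$\dot x=f(x)+Gu+d.$$

Let $\Omega\triangleq\{\|x\|\le\kappa\}$ and $a\equiv-1$. Let $r$ be smooth with values in $[-1,1]$, equal to $1$ on $\Omega$ and to $-1$ for $\|x\|\ge\kappa+1$.

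Let $y$ be the orthogonal projection of the state onto $Y$. Some coordinate satisfies $y_i(t_0)\le0$. The constant control that maximizes $\lambda_i$ gives $\dot y_i\le\chi(t)y_i-1$ for every disturbance, where $0<\chi(t)\le1$. Hence $y_i(t)\le-(t-t_0)$, and $\|x\|\ge\kappa+1$ at time $t_0+\kappa+1$. This proves claim 1.

*Step 3: The obstruction.* Adding $\delta(1+t_{\rm f}-t)$ to $W$ and to all heads reduces claim 2 to the case $\delta=0$. Suppose then that $\max_\Omega W(t_0,\cdot)<c<1$, and choose $\varepsilon>0$ with $c+\varepsilon T<1$. The continuous function

$$m(t)\triangleq\max_\Omega W(t,\cdot)-\varepsilon(t-t_0)$$

satisfies $m(t_0)<c<m(t_{\rm f})$. Let $\bar t\in(t_0,t_{\rm f})$ be the first time at which $m=c$, let $\bar x$ be a corresponding maximizer, and put $\bar z=(\bar t,\bar x)$.

Since $W(\bar z)<1=r(\bar x)$, every $j$ with $w_j(\bar z)=W(\bar z)$ satisfies $\mathcal H(\bar x,\nabla w_j(\bar z))\le0$. The dynamics are separated, so there is $u^j\in U$ with

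$$\nabla w_j(\bar z)\cdot(1,\bar x+Gu^j+d)\le0\quad\text{for all }d\in D.$$

By (17), a single $v$ with $\|v\|\le\kappa$ satisfies $\nabla w_j(\bar z)\cdot(1,\bar x+v)\le0$ for all these $j$.

For small $h>0$, the point $z_h\triangleq(\bar t-h,(1-h)\bar x-hv)$ lies in $[t_0,t_{\rm f}]\times\Omega$, by convexity of $\Omega$. By continuity, $W(z_h)=w_j(z_h)$ for one of the indices above. Thus $W(z_h)\ge W(\bar z)-o(h)$, and

$$m(\bar t-h)\ge c+\varepsilon h-o(h)>c.$$

This contradicts the choice of $\bar t$. Hence $\max_\Omega W(t_0,\cdot)\ge1$, which is (15) for $\delta=0$. ∎

The obstruction also applies to RA-PI-DeepONet with its own residual, which in our notation is

$$\mathcal R'_a[w]\triangleq\max\big\{\min\{\mathcal H(x,\nabla w),\ \partial_tw\},\ a-w\big\}.$$

**Corollary 1.** *In a game of Theorem 4, let $w=\max\{r,a\}+(t_{\rm f}-t)\mathcal G$ with $\mathcal G\in C^1$. Then*

$$\max_\Omega|w(t_0,\cdot)-V_a(t_0,\cdot)|+T\sup_{[t_0,t_{\rm f})\times\Omega}\big(\mathcal R'_a[w]\big)_+\ge2.$$

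*Proof.* Here $\max\{r,a\}=r$ is smooth, so $w\in C^1$. Let $\delta$ be the supremum, and apply Step 3 to $W=w+\delta(t_{\rm f}-t)$. At $\bar z$, either $\mathcal H(\bar x,\nabla W)\le0$ and the argument is unchanged, or $\partial_tW\le0$ and we take $z_h=(\bar t-h,\bar x)$. Hence $\max_\Omega W(t_0,\cdot)\ge1$. ∎

In this game, the networks supplied by the universal approximation theorem of [1] therefore have a worst-case residual that stays away from zero. The next proposition shows that the failure of one head is not confined to special dynamics.

**Proposition 4.** *Suppose that, at an interior point $x^*$ of $\Omega$, there are $\xi$ and $u^\pm\in U$ with $\pm\xi F(x^*,u^\pm,d)>0$ for all $d\in D$. Then there are $r$, $a$, and $\epsilon>0$ such that no one-head certificate on $\Omega'$ is within $\epsilon$ of $V_a$ on $[t_0,t_{\rm f}]\times\Omega$.*

*Proof.* Take $x^*=0$, let $r=-|\xi x|-\|x\|^2$ near $0$, and let $a\equiv\inf r$. Use the constant control $u^+$ if initially $\xi x\ge0$, and $u^-$ otherwise. Near $0$, this decreases $r$ at a positive rate. Hence there are a closed ball $B\subset\Omega$ of radius $\rho$ about $0$ and constants $c,C,s_0>0$ such that $s_0\le T$, $Cs_0<\rho^2$, and

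$$r(x)-Cs\le V_a(t_{\rm f}-s,x)\le r(x)-cs,\qquad x\in B,\quad0\le s\le s_0.$$

Let $w$ be a one-head certificate with $w\le V_a+\epsilon$, where $2\epsilon<cs_0$. By Proposition 1, $w\ge V_a$. For $s\in[2\epsilon/c,s_0]$, we have $w(t_{\rm f}-s,\cdot)<r$ on $B$ and $w(t_{\rm f}-s,0)>-\rho^2$. The maximum $m(s)$ of $w(t_{\rm f}-s,\cdot)$ on $B$ is therefore attained only in the interior. There $\partial_xw=0$, so the certificate condition gives $\partial_tw\le0$.

The Lipschitz function $m$ thus has $m'\ge0$ almost everywhere on this interval, and

$$-2C\epsilon/c\le m(2\epsilon/c)\le m(s_0)\le\epsilon-cs_0.$$

This is impossible for small $\epsilon$. ∎

## V. Applications

In this section, we convert certificates into controllers and apply the results to the vehicle models of [1].

### A. Switching Controllers

The switching rule below is the usual hysteresis rule for families of Lyapunov functions [17].

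**Corollary 2.** *Consider an input-affine game with convex $U$, whose dynamics are of order $k$ on $\Omega'$; for example, $k=\kappa$. For every $a$ and $\epsilon>0$, there are $k$ smooth feedback laws $\mu_j(t,x)\in U$ and a switching rule that achieve cost at most $V_a(t_0,x_0)+\epsilon$ from every $x_0\in\Omega$, against every disturbance and with finitely many switches.*

*Conversely, in the game of Theorem 4, for any $k<\kappa$ Lipschitz feedback laws $\mu_j(t,x)\in U$, there is a state in $\Omega$ from which no nonanticipative switching rule guarantees reaching the target $\{r\le0\}$.*

*Proof.* Take $W$ from Theorem 2 with $X=\Omega'$. At each point of the compact set $\{z\in Q:w_j=W\le r\}$, some control satisfies $\nabla w_j\cdot(1,F(x,u,d))<0$ for all $d$. This condition is open in $z$ and convex in $u$. A partition of unity gives a smooth $\mu_j$ that satisfies it on this set, and hence on $\{z\in Q:w_j\le W+\varsigma,\ w_j\le r\}$ for some $\varsigma>0$.

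Start with an active head. Apply $\mu_j$ until $w_j=W+\varsigma$, and then switch to an active head. Stop when the current head is at least $r$. Before stopping, the value of the current head is nonincreasing and drops by $\varsigma$ at each switch, so there are finitely many switches. Stopping occurs by time $t_{\rm f}$ because $W(t_{\rm f},\cdot)>r$. Up to the stopping time, $a\le w_j\le W(t_0,x_0)$, and at that time $r\le w_j$. The cost is thus at most $W(t_0,x_0)$.

For the converse, consider the game with state $(s,x)$, control $j\in\{1,\dots,k\}$, and dynamics

$$\dot s=1,\qquad\dot x=F(x,\mu_j(s,x),d).$$

It is of order $k$ by (A). Suppose that its value at $t=s=t_0$ is less than $1$ throughout $\Omega$. By continuity and compactness, Theorem 2 gives a certificate on $[t_0,t_{\rm f}]\times\Omega$, with heads $\tilde w_j(t,s,x)$, that has the same property. The heads $\tilde w_j(t,t,x)$ form a certificate on $\Omega$ for the original game, contradicting (15). Hence the value equals $1$ at some state of $\Omega$. ∎

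### B. Planar Underwater Vehicle and 3D-UAV

In both examples of [1], the heading rate is a control input and the disturbance acts only on the position. With the disturbance entering additively, (B) holds at every state, with $\xi$ selecting the heading. By Theorem 3, a DeepONet with two heads certifies either game to any accuracy, over the whole class $\mathcal A_{\rm c}$. When the heading rate can take both signs, Proposition 4 shows that one head fails for a suitable reach function. The worst-case number of heads for these dynamics is therefore exactly two.

The same argument gives two heads for a fleet of any number of such vehicles, even when the reach and avoid functions couple all of them.

## VI. Conclusion

In this paper, we determined the number of smooth heads that a neural certificate for an input-affine reach-avoid game requires. In the worst case it is $\min\{n+1,m_d+1,\operatorname{ext}(U)\}$. It does not grow with the accuracy, and it is the same for one value function as for the entire solution operator. A direction that only the controller can actuate reduces it to at most two.

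These results concern the existence of certificates. The heads that we construct vary on fine scales, and we have not bounded the width of the networks or analyzed their training. A natural next question is how width can be traded against additional heads.
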